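# Random Projections for Manifold Learning by Averaging over Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegde, Wakin and Baraniuk showed that a small number $M$ of random projections of data from a $K$-dimensional manifold in $\mathbb R^N$ nearly preserves both the Grassberger–Procaccia dimension estimate and the residual variance of Isomap. This note gives short, self-contained proofs of both theorems. First, the dimension theorem is proved by applying Markov's inequality to the mass of miscounted pairs, with no manifold embedding theorem. The resulting bound on $M$ improves on the original and does not involve $N$. Second, the Isomap theorem follows from the observation that one distorted pair of points forces a definite mass of distorted pairs. Neither proof uses covering numbers or chaining.

## 1 Introduction

High-dimensional data often have few degrees of freedom, and are then modeled as samples from a $K$-dimensional manifold $\mathcal M\subset\mathbb R^N$. Random linear measurements are a cheap way to compress such data. Hegde, Wakin and Baraniuk [1] proved that two standard algorithms can be run on the measurements directly. Their Theorem 3.1 concerns the Grassberger–Procaccia (GP) estimate of intrinsic dimension [3], and their Theorem 3.2 concerns Isomap [4].

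Both results rest on the theorem of Baraniuk and Wakin [5] that a random projection nearly preserves *every* distance on $\mathcal M$. That theorem is proved by discretizing the manifold and its tangent spaces, applying the Johnson–Lindenstrauss (JL) lemma, and extending to all chords. Later proofs [6, 7, 8] remove the dependence on $N$, at the price of covering the chord directions at many scales and then using chaining or Dudley's inequality.

The GP algorithm needs much less. It counts the pairs of points closer than a given radius, and a small proportion of miscounted pairs does no harm. By Fubini's theorem, the expected proportion depends only on how the projection acts on *one* vector.

This observation is used as follows. First, it proves the dimension theorem directly from a volume estimate and a one-vector estimate, so the embedding theorem drops out. Second, the same two estimates give a brief proof of the uniform control that Isomap does require. Third, the number of projections needed for dimension estimation decreases. Beyond textbook calculus, probability and linear algebra, only the two basic inequalities (1) for the condition number are quoted.

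The ingredients have precedents. Averaging a pair integral over projections is Kaufman's method [9]. Hunt and Kaloshin [10] and Sauer and Yorke [11] used it to show that almost every linear map into enough dimensions preserves the limiting correlation dimension. Theorem 3.1 below is a finite-scale, high-probability counterpart. Indyk and Naor [12] similarly balance the growth of a set against the probability that a distant point is mapped close by. The proofs for [1] appear in the report [2], which I was unable to consult, so comparisons are with the statements and the route described in [1].

Section 2 fixes definitions and proves the two estimates. Section 3 proves the theorems. Section 4 recovers the measurement bounds in the form given in [1], and Section 5 shows by example that the conventions used to read those bounds are necessary. Section 6 closes with a discussion.

## 2 Background

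Throughout, $\mathcal M\subset\mathbb R^N$ is a smooth compact $K$-dimensional submanifold with volume $V$ and condition number $1/\tau$; equivalently, its reach is $\tau$. It has no boundary, as in the embedding theorem on which [1] relies (see the discussion in [8]). For $x,y\in\mathcal M$ and any geodesic $\gamma$ of speed at most one,

$$
\|(y-x)^\perp\|\le\frac{\|y-x\|^2}{2\tau},\qquad \|\gamma''\|\le\frac1\tau. \tag{1}
$$

Here $\perp$ is the normal component at either of the two points, and $\top$ will denote the tangential one. These inequalities are [13, Theorem 4.18] and [14, Proposition 6.1].

Let $\Phi:\mathbb R^N\to\mathbb R^M$, with $M<N$, be the orthoprojector onto a uniformly random subspace, independent of the data. Put $\Psi=\sqrt{N/M}\,\Phi$. Let $\nu$ be the law of the chord $w=y-x$, where $x$ and $y$ are independent and uniform on $\mathcal M$.

The GP algorithm computes the fraction of pairs among $x_1,\dots,x_n$ at distance less than $r$. For an i.i.d. uniform sequence, the strong law for U-statistics identifies the almost sure limit of this fraction. For the original data at radius $r$, and the projected data at radius $r\sqrt{M/N}$, the limits are

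$$
C(r)=\nu\{\|w\|<r\},\qquad C_\Phi(r)=\nu\{\|\Psi w\|<r\}.
$$

**Definition 2.1** *Let $\beta=\log(r_{\max}/r_{\min})$. The GP estimates for the sample sequence and its projection are*

$$
\widehat K=\frac1\beta\log\frac{C(r_{\max})}{C(r_{\min})},\qquad
\widehat K_\Phi=\frac1\beta\log\frac{C_\Phi(r_{\max})}{C_\Phi(r_{\min})}.
$$

Isomap builds a graph on $n$ data points, weights its edges by Euclidean length, and computes shortest-path distances $d_{ij}$. It then applies classical multidimensional scaling (MDS) to $B=-\frac12J(d_{ij}^2)J$, where $J=I-\frac1n\mathbf 1\mathbf 1^T$. In [1] the residual variance is identified with the classical MDS stress and is measured in squared length. Accordingly, set

$$
R=\min_{Y\in\mathbb R^{n\times K}}\|B-YY^T\|_F .
$$

The proof will also cover the convention that sums the discarded eigenvalues of $B$.

The section ends with the two estimates. The first is the classical monotonicity computation for minimal submanifolds (see [15]), with the error terms bounded by (1).

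**Lemma 2.2** *Fix $x\in\mathcal M$ and let $v(r)$ be the volume of $U_r=\{y\in\mathcal M:\|y-x\|<r\}$. For $0<r\le s\le\tau$,*

$$
(s/r)^{K/2}\le \frac{v(s)}{v(r)}\le(s/r)^{2K},\qquad v(r)\ge\big(r/\sqrt K\big)^K. \tag{2}
$$

*Proof.* Write $w=y-x$ and $f(y)=\|w\|^2/2$. The gradient of $f$ on $\mathcal M$ is $w^\top$. Differentiating twice along geodesics $\gamma_1,\dots,\gamma_K$ leaving $y$ in orthonormal directions gives $\Delta f=K+\sum_i\langle\gamma_i''(0),w^\perp\rangle$. So for $\|w\|\le\tau$, (1) gives

$$
|\Delta f-K|\le \frac{K\|w\|^2}{2\tau^2},\qquad \tfrac34\|w\|^2\le\|w^\top\|^2\le\|w\|^2 .
$$

In particular $\partial U_r$ is a regular level set. The divergence theorem and the coarea formula give

$$
\int_{U_r}\Delta f=\int_{\partial U_r}\|w^\top\|,\qquad r\,v'(r)=\int_{\partial U_r}\frac{r^2}{\|w^\top\|}.
$$

The second boundary integrand is between $1$ and $4/3$ times the first. Hence

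$$
K\Big(1-\frac{r^2}{2\tau^2}\Big)\le\frac{r\,v'(r)}{v(r)}\le 2K .
$$

Integrating with respect to $\log r$ proves the ratio bounds.

As $r\to0$, the quotient $v(r)/r^K$ tends to the volume of the unit $K$-ball. That ball contains a cube of side $2/\sqrt K$. Integrating the lower bound from $0$ therefore gives $v(r)\ge e^{-K/4}(2r/\sqrt K)^K\ge(r/\sqrt K)^K$. ∎

The second estimate is a weighted form of the usual JL tail bound [16]. By rotation invariance, $Z=\|\Psi u\|$ has the same law for every unit vector $u$.

**Lemma 2.3** *Let $0<\epsilon\le1$, $D\ge1$ and $M\ge16D/\epsilon$. Then*

$$
\mathbb P(Z>e^{\epsilon})\le e^{-\epsilon^2M/16},\qquad
\mathbb E\big[Z^{-D}\mathbf 1_{Z<e^{-\epsilon}}\big]\le e^{-\epsilon^2M/16}.
$$

*Proof.* Choose an even integer $q\in[\epsilon M/4,\epsilon M/2]$, so that $4D\le q\le M/2$. The length and direction of a Gaussian vector are independent. Thus $Z^2$ times an independent copy of $\chi_N^2/N$ has the law of $\chi_M^2/M$. Jensen's inequality gives $\mathbb E(\chi^2_N/N)^{\pm q/2}\ge1$, so the chi-square moment formulas yield

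$$
\mathbb EZ^{q}\le\prod_{j=0}^{q/2-1}\Big(1+\frac{2j}M\Big),\qquad
\mathbb EZ^{-q}\le\prod_{j=1}^{q/2}\Big(1-\frac{2j}M\Big)^{-1}.
$$

Each factor is at most $e^{2q/M}$, so both moments are at most $e^{q^2/M}\le e^{q\epsilon/2}$. The two quantities in the lemma are at most $e^{-q\epsilon}\,\mathbb EZ^q$ and $e^{-(q-D)\epsilon}\,\mathbb EZ^{-q}$ respectively. Both are therefore at most $e^{-q\epsilon/4}\le e^{-\epsilon^2M/16}$. ∎

## 3 Bounds for dimension estimation and Isomap after projection

The size of the manifold enters through the scale-invariant quantities

$$
\Lambda=\frac{\sqrt K\,V^{1/K}}{\tau},\qquad D=K\log_2(4\Lambda),\qquad L=K\log\frac{NV^{1/K}}{\tau}.
$$

Since $v(\tau)\le V$, Lemma 2.2 gives $\Lambda\ge1$, and hence $D\ge2K$. Since $K<N$, we also have $L\ge K\log(\sqrt N\Lambda)$. Consequently

$$
K,\quad K\log N,\quad K\log\Lambda,\quad D\quad\text{are all } O(L). \tag{3}
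$$

The first result is the dimension theorem.

**Theorem 3.1** *Let $0<r_{\min}<r_{\max}\le\tau/2$ and $\delta,\rho\in(0,1)$. Put $\epsilon=\min(1,\beta\delta)/12$, and suppose that*

$$
M\ge\frac{16D}{\epsilon}+\frac{16}{\epsilon^2}\log\frac6{\epsilon\rho}. \tag{4}
$$

*Then, with probability exceeding $1-\rho$,*

$$
(1-\delta)\widehat K<\widehat K_\Phi<(1+\delta)\widehat K .
$$

*Proof.* **Growth of $C$.** The function $C(r)$ is the average of $v(r)/V$ over $x$. It therefore obeys the ratio bounds in (2), and $C(\tau)\ge\Lambda^{-K}$. In particular $\widehat K\ge K/2$. Moreover,

$$
C(tr)\le t^DC(r)\qquad\text{for all } t\ge1,\ r\le\tau/2. \tag{5}
$$

If $tr\le\tau$, this follows from (2). Otherwise $t>2$, and
$t^DC(r)\ge2^{D-2K}(\tau/r)^{2K}C(r)\ge\Lambda^KC(\tau)\ge1$.

**Miscounted pairs.** Fix $r\le\tau/2$. Consider the mass of chords that shrink substantially and end up shorter than $r$, and the mass of short chords that stretch substantially:

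$$
A=\nu\big\{\|\Psi w\|<r,\ \|\Psi w\|<e^{-\epsilon}\|w\|\big\},\qquad
S=\nu\big\{\|w\|<e^{-\epsilon}r,\ \|\Psi w\|>e^{\epsilon}\|w\|\big\}.
$$

By these definitions,

$$
C(e^{-\epsilon}r)-S\le C_\Phi(r)\le C(e^\epsilon r)+A. \tag{6}
$$

Put $\theta=e^{-\epsilon^2M/16}$. Fubini's theorem, (5) and Lemma 2.3 give

$$
\mathbb EA=\mathbb E\big[C(r/Z)\mathbf 1_{Z<e^{-\epsilon}}\big]\le\theta\, C(r),\qquad
\mathbb ES\le\theta\,C(e^{-\epsilon}r).
$$

By Markov's inequality, outside an event of probability at most $3\theta/\epsilon$ we have $A<\epsilon C(r)$ and $S<\frac\epsilon2C(e^{-\epsilon}r)$. Then (6) gives $e^{-\epsilon}C(e^{-\epsilon}r)<C_\Phi(r)<e^\epsilon C(e^\epsilon r)$. Since $e^\epsilon r\le\tau$, (2) implies

$$
\Big|\log\frac{C_\Phi(r)}{C(r)}\Big|<(2K+1)\epsilon\le3K\epsilon. \tag{7}
$$

**Conclusion.** Apply (7) at $r_{\min}$ and $r_{\max}$. By (4), the total failure probability is at most $6\theta/\epsilon<\rho$. When both estimates hold,

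$$
|\widehat K_\Phi-\widehat K|<6K\epsilon/\beta\le\delta K/2\le\delta\widehat K. \qquad∎
$$

The inequalities are strict. On the same event, they therefore hold almost surely for the estimates computed from the first $n$ samples, for all sufficiently large $n$.

The second result concerns Isomap. Let $X\subset\mathcal M$ consist of $n\ge2$ points. Let $G$ be a connected graph on $X$ with diameter $\Gamma=\max d_{ij}$, and let $G_\Phi$ be a graph on $\Psi X$. The statement in [1] asks for a sufficiently fine sample and suitably constructed graphs. Either of the following precise conditions is enough.

* **(a)** The two graphs have the same edges.
* **(b)** For some $0<a\le b\le\tau\sqrt\epsilon/2$, each graph joins all pairs at distance at most $a$ and no pairs at distance greater than $b$, measured in its own space. Every point of $\mathcal M$ is within $\epsilon a/8$ of $X$.

Condition (b) is of the kind introduced by Bernstein, de Silva, Langford and Tenenbaum [17]. It allows $G_\Phi$ to be built from the projected data alone.

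**Theorem 3.2** *There is an absolute constant $c$ with the following property. Let $\epsilon,\rho\in(0,1)$, assume (a) or (b), and suppose that*

$$
M\ge c\,\frac{L+\log(1/\rho)}{\epsilon^2}. \tag{8}
$$

*Then, with probability exceeding $1-\rho$, the residual variances $R$ of $X$ and $R_\Phi$ of $\Psi X$ satisfy*

$$
|R_\Phi-R|<32\,n\,\Gamma^2\epsilon .
$$

Using the unscaled data $\Phi X$ multiplies $R_\Phi$ by $M/N<1$, so the upper bound on $R_\Phi$ holds in that case too.

A single short circuit can change many shortest paths, so here we control every chord. The next lemma is the Euclidean part of the embedding theorem of [5]. Its proof borrows from [5] the comparison of short chords with tangent vectors and the crude bound on $\|\Psi\|$, but replaces the discretization by Markov's inequality.

**Lemma 3.3** *Under (8), with probability exceeding $1-\rho$, every chord $w$ of $\mathcal M$ satisfies $\big|\|\Psi w\|-\|w\|\big|\le\epsilon\|w\|$.*

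*Proof.* Call $w$ *bad* if $\big|\|\Psi w\|-\|w\|\big|>\epsilon\|w\|/3$. Put $\eta=\epsilon/(12\sqrt N)$ and $m=(\eta^2/\Lambda)^{2K}$. For large $c$, (8) gives $\epsilon^{-2}\le M<N$, so $\log(1/m)=O(L)$ by (3). Lemma 2.3, with parameters $\epsilon/4$ and $1$, bounds the expected mass of bad chords by $2e^{-\epsilon^2M/256}$. This is less than $\rho m$ for large $c$. So with probability exceeding $1-\rho$ the bad chords have mass less than $m$. Assume that they do.

Take distinct $x,y\in\mathcal M$. Put $u=(y-x)/\|y-x\|$ and $\ell=\max(\|y-x\|,\eta\tau)$. There is a point $z\in\mathcal M$ with

$$
\|z-x-\ell u\|\le\eta\ell .
$$

If $\ell=\|y-x\|$, take $z=y$. Otherwise follow the geodesic from $x$ with velocity $u^\top$ for time $\ell=\eta\tau$. By (1), the error is at most $\ell\|u^\perp\|+\ell^2/(2\tau)\le\eta\ell$.

By Lemma 2.2, the pairs $(x',z')$ with $\|x'-x\|<\eta^2\tau$ and $\|z'-z\|<\eta^2\tau$ have mass at least $m$. One of them therefore has a chord that is not bad. For this pair, $u'=(z'-x')/\ell$ satisfies $\|u'-u\|\le3\eta$. Since $\|\Psi\|\le\sqrt N$,

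$$
\big|\|\Psi u\|-1\big|\le3\eta\sqrt N+\frac\epsilon3(1+3\eta)+3\eta\le\epsilon. \qquad∎
$$

*Proof of Theorem 3.2.* Apply Lemma 3.3 with $\epsilon/2$, enlarging $c$. Then $\Psi$ changes each chord length by a factor between $(1+\epsilon)^{-1}$ and $1+\epsilon$. We claim that the graph distances satisfy

$$
(1+\epsilon)^{-3}d_{ij}\le d^\Phi_{ij}\le(1+\epsilon)^3d_{ij}. \tag{9}
$$

Under (a) this is immediate. Under (b) we use the subdivision argument of [17], measuring all lengths in $\mathbb R^N$. Both graphs contain every pair at distance at most $a/2$, and neither has an edge longer than $2b$.

Let $xy$ be an edge of either graph. Within distance $2b\le\tau\sqrt\epsilon$ of $x$, (1) shows that the gradient of $\|\cdot-x\|$ on $\mathcal M\setminus\{x\}$ has norm at least $\sqrt{1-\epsilon/4}\ge(1+\epsilon)^{-1}$. Steepest descent therefore joins $y$ to $x$ by a curve in $\mathcal M$ of length $\ell\le(1+\epsilon)\|x-y\|$.

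Cut this curve into $\lceil4\ell/a\rceil$ equal arcs, and move each interior division point to a sample within $\epsilon a/8$. Every step now has length at most $a/2$, so the resulting path lies in both graphs. Its length is at most

$$
\ell+\frac{4\ell}a\cdot\frac{\epsilon a}4\le(1+\epsilon)^2\|x-y\|.
$$

Replace each edge of a shortest path in this way. Converting between original and projected lengths costs one more factor $1+\epsilon$, which proves (9).

By (9), each squared graph distance changes by at most $((1+\epsilon)^6-1)\Gamma^2\le63\,\epsilon\Gamma^2$. The number $R$ is the distance from $B$ to a fixed set of matrices, and $J$ is an orthogonal projection. Hence

$$
|R_\Phi-R|\le\|B_\Phi-B\|_F\le\tfrac{63}2\,n\,\Gamma^2\epsilon. \qquad∎
$$

By Weyl's inequality, each eigenvalue of $B$ also moves by at most $\|B_\Phi-B\|_F$. If residual variance is instead defined as the sum of the $n-K$ smallest eigenvalues, or of their absolute values or positive parts, the theorem holds with $32n^2$ in place of $32n$. Finer perturbation results for classical MDS are given in [18].

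## 4 Is the original number of projections enough?

The hypothesis in [1] is

$$
M\ge c'\,\frac{K\log(NV\tau^{-1})\log(\rho^{-1})}{\alpha^2}, \tag{10}
$$

where $c'$ is the constant implicit in the $O$-notation. Here $\alpha=\beta\delta$ for dimension estimation and $\alpha=\epsilon$ for Isomap.

This expression must be read with three conventions: $\alpha\le1$, $\rho\le1/2$, and a unit of length in which $V\ge1$. The last is needed because $V/\tau$ is not scale invariant. Section 5 shows that the dimension theorem under (10) is false if any of the three is simply dropped. Theorems 3.1 and 3.2 above need none of them.

With these conventions, $L\le K\log(NV/\tau)$ and $L+\log(1/\rho)=O(L\log(1/\rho))$. So (10), for a large absolute constant $c'$, implies (8). This gives Theorem 3.2 of [1].

For dimension estimation we have $\epsilon=\alpha/12$, and (10) implies $\epsilon^{-2}\le M<N$. By (3), both $D$ and $\log(6/\epsilon)$ are then $O(L)$. Thus (10) implies (4), which gives Theorem 3.1 of [1].

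Condition (4) in fact asks for less. It contains no $N$, and the confidence term is added to the geometric term instead of multiplying it. Also, the geometric term is divided only by the first power of $\beta\delta$.

The uniform distribution of $\Phi$ is not essential for the original bound (10). Lemma 3.3 uses only $\|\Psi\|\le\sqrt N$ and a JL tail bound $\mathbb P(|\|\Psi u\|-1|>t)\le2e^{-c_0t^2M}$ for unit vectors $u$ and $0<t<1$. Its conclusion gives $C(r/(1+\epsilon))\le C_\Phi(r)\le C(r/(1-\epsilon))$. For $\epsilon\le1/12$, (2) then gives the bound $3K\epsilon$ in (7). Both theorems therefore hold under (10) for any distribution of orthoprojectors with such a tail bound, with $c'$ depending on $c_0$.

## 5 An exactly solvable example

Let $\mathcal M$ be the sphere of radius $s$ in $\mathbb R^3$, so that $K=2$, $\tau=s$ and $V=4\pi s^2$. For $r\le2s$ we have $C(r)=r^2/(4s^2)$, and hence $\widehat K=2$.

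Take $M=1$. By Archimedes' theorem, every projection of the uniform measure onto a line is uniform on an interval. The function $C_\Phi$ is then concave and vanishes at $0$, so $\widehat K_\Phi\le1$. For $\delta<1/2$, the conclusion of the dimension theorem fails for every $\Phi$.

Yet for any $c'$, the right side of (10) falls below $1$ if $\beta\to\infty$, if $\rho\to1$, or if $s$ decreases to $1/(12\pi)$. These are the three degeneracies excluded in Section 4.

## 6 Discussion

The two guarantees of [1] follow from one application of the divergence theorem, one chi-square moment computation, and Markov's inequality. For dimension estimation, the manifold enters only through the growth of the scalar function $C(r)$, and the proof never needs the projection to be injective on $\mathcal M$. For Isomap, control of all chords follows from control of most of them.

Lemma 3.3 keeps the factor $\log N$ that appears in [1] and [5]. It does not recover the sharper, $N$-free embedding bounds of [6, 7, 8], which neither theorem of [1] requires.
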